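\documentclass[12pt]{article}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\ord}{\operatorname{ord}}

\title{A Sharp Quadratic Limit on the Number of Harmonics in the Local Theory of Single-Observation Uniformity Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
The lacunary uniformity test of Ferrari (2026) extracts order $m$ harmonics from one observation recorded to $m$ base-$b$ digits. Its statistic has a noncentral chi-square limit under local exponential tilts with bounded coefficients. This paper determines how many harmonics such a local theory can accommodate. For coefficients bounded by $M$, the theory fails for every set of $n\ge(m\log b/M)^2$ frequencies. For each $\varepsilon>0$, it holds for explicit sets of any diverging size up to $1-\varepsilon$ times this value. These sets are built from the Hardy--Littlewood--P\'olya sequence $\{p^iq^j\}$, with $p,q\ge2$ coprime. The main step is a large deviation theorem for that sequence: for uniform $U$ and fixed $0<s<1$, the average of $\cos(2\pi kU)$ over its terms $k\le N$ exceeds $s$ with probability $N^{-\sqrt s+o(1)}$. The corresponding rate is found for every continuous periodic function of mean zero, and the range of Gaussian moderate deviations of the cosine sum is located up to a factor $(\log n)^{1/3}$.
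\end{abstract}

\noindent\textbf{Keywords:}
Uniformity testing; local asymptotic normality; Hardy--Littlewood--P\'olya sequences; large deviations; phase transition.

\section{Introduction}

Suppose that the hypothesis $H_0:U\sim\mathrm{Unif}(0,1)$ must be judged from the first $m$ base-$b$ digits of a single draw. With $N=b^m$, the data reduce to the point $U_m=\lfloor NU\rfloor/N$, whose null law is uniform on the grid $\mathcal G_m=\{0,1/N,\ldots,(N-1)/N\}$. Write $e(x)=\exp(2\pi\mathrm ix)$. \citet{ferrari} proposed to average the harmonics $e(kU_m)$ over the $(b-1)m$ frequencies $k=jb^{t-1}$, $1\le j<b$, $1\le t\le m$. He obtained a chi-square limit for the resulting quadratic statistic under $H_0$, and a noncentral limit under exponential tilts that place an amplitude of order $m^{-1/2}$ on each of these frequencies. In this theory the number of harmonics plays the part of the sample size.

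The grid carries $N-1$ nontrivial harmonics, so it is natural to ask how many of them the same theory can support. The answer is quadratic in the precision. If $n$ harmonics are used and their tilt coefficients range up to $M/\sqrt n$ in modulus, then the largest admissible size is
\begin{equation}\label{eq:answer}
n=(1+o(1))\Big(\frac{m\log b}{M}\Big)^2 .
\end{equation}
In particular, the theory can hold for all bounded coefficients at once if and only if $n=o(m^2)$. The upper bound in \eqref{eq:answer} is elementary. All harmonics equal one at the origin, and with too many of them the tilt moves mass to that point. The substance of the result is that, for explicit frequencies, nothing goes wrong earlier.

The frequencies are the products $p^iq^j$ of two coprime integers, together with finitely many multiples of them. To control the normalizing constant of the tilt, one needs the null tails of the harmonic sum at every level. These tails differ in kind from those of Hadamard-gap sums. If $n$ counts the products $p^iq^j\le N$, then for fixed $0<s<1$,
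\begin{equation}\label{eq:headline}
\P\Big(\frac1n\sum_{p^iq^j\le N}\cos(2\pi p^iq^jU)\ge s\Big)=N^{-\sqrt s+o(1)} .
\end{equation}
The speed is $\log N\asymp\sqrt n$, and the rate is concave in $s$. The event $U\le N^{-\sqrt s}$ brings close to one the cosines in a triangle of exponents $(i,j)$ that contains a fraction $s$ of all terms. Formula \eqref{eq:headline} says that no other way of producing the deviation is substantially more likely.

Central limit theorems are known well beyond the Hadamard-gap setting of \citet{salem}. \citet{erdos} allowed $k_{l+1}/k_l\ge1+c_l/\sqrt l$ with $c_l\to\infty$, a condition that permits $o(\log^2N)$ frequencies below $N$. \citet{berkes} constructed far denser examples. Thus the restriction \eqref{eq:answer} comes from the alternatives, and not from the null limit. For the Hardy--Littlewood--P\'olya sequences used here, a strong approximation theorem and a law of the iterated logarithm are due to \citet{philipp}, and a central limit theorem for general functions to \citet{fukuyama}. These results concern fluctuations on or near the scale $\sqrt n$.

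Large deviations of lacunary sums were first studied by \citet{agkpr}, and further by \citet{fjp}. Moderate deviations and moment generating functions are treated by \citet{prochno} and \citet{afhm}. All of these works assume Hadamard gaps. For sequences of subexponential growth, \citet[Remark~2.1]{agkpr} used a neighborhood of the origin to show that the probability in \eqref{eq:headline} decays more slowly than any exponential in $n$. The same observation underlies the upper bound in \eqref{eq:answer}. We know of no earlier determination of the speed or the rate for Hardy--Littlewood--P\'olya sequences.

The proofs use two classical devices. One is the reverse martingale obtained by sorting frequencies according to divisibility by powers of $p$ \citep{gundy}. The other is the orthogonality that results from the large multiplicative order of $q$ modulo $p^t$. It goes back to \citet{cassels} and \citet{schmidt}, and is used here in the conditional form of \citet{host}. The new step applies this orthogonality first to rows and then to columns of the array of exponents. This confines the deviation to a Young diagram whose area can be bounded exactly.

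\section{Harmonic Designs of Quadratic Size}

\subsection{Regular Designs and a Universal Ceiling}

A \emph{design} is a sequence of sets $\Lambda=\Lambda(m)\subset\{1,\ldots,N-1\}$ with sizes $n\to\infty$. Each set is divided into a fixed number $G$ of groups $\Lambda_g$, whose sizes satisfy $n_g/n\to\omega_g>0$. The associated statistic is
\[
T=2\sum_{g=1}^Gn_g|\bar Z_g|^2,
\qquad
\bar Z_g=\frac1{n_g}\sum_{k\in\Lambda_g}e(kU_m).
\]
For an array $\theta=(\theta_k)_{k\in\Lambda}$ of complex numbers, which may depend on $m$, put
\[
S_\theta(u)=\sum_{k\in\Lambda}\Re\{\overline{\theta_k}\,e(ku)\},
\qquad
Y_\theta=\frac{S_\theta(U_m)}{\sqrt n},
\qquad
\sigma_\theta^2=\frac1{2n}\sum_{k\in\Lambda}|\theta_k|^2 .
\]
The real and imaginary parts of $\theta_k$ are the cosine and sine coefficients, and $S_1$ denotes the plain cosine sum. The symbols $\P$ and $\E$ refer to $H_0$. The local tilt is the law $P_\theta$ on $\mathcal G_m$ with density $e^{Y_\theta}/\E e^{Y_\theta}$ relative to the uniform law.

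Given $M>0$, a design is called \emph{$M$-regular} if the following hold for every sequence of arrays with $\max_k|\theta_k|\le M$.
\begin{itemize}
\item[(R1)] $\log\E e^{Y_\theta}-\sigma_\theta^2/2\to0$.
\item[(R2)] If $n_g^{-1}\sum_{k\in\Lambda_g}\theta_k\to\vartheta_g$ for each $g$, then under $P_\theta$,
\[
T\xrightarrow{d}\chi'^2_{2G}(\lambda),
\qquad
\lambda=\frac12\sum_{g=1}^G\omega_g|\vartheta_g|^2 .
\]
\end{itemize}
The case $\theta=0$ of (R2) is the null calibration. For the groups $\{jb^{t-1}:t\le m\}$, these properties are the grid versions of Lemma~3 and Theorems~1 and~2 of \citet{ferrari}, with the coefficients rescaled by $\sqrt{b-1}$.

\begin{theorem}[Ceiling for all designs]\label{thm:ceiling}
Consider any design, and let $\theta_k=M$ for all $k$. If $M\sqrt n-\log N$ is bounded below, then $T$ is not tight under $P_\theta$, so the design is not $M$-regular. If $M\sqrt n-\log N\to\infty$, then $T\to\infty$ in $P_\theta$-probability.
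\end{theorem}

The obstruction is not an effect of the grid. If the tilt is placed on $U$ itself, the intervals $[0,\varepsilon/N]$ show that its normalizing constant diverges whenever $\liminf M\sqrt n/\log N>1$.

\subsection{Two-Base Frequencies and their Null Tails}

Fix coprime integers $p,q\ge2$ and a set $\mathcal H$ of $d\ge1$ positive integers coprime to $pq$. Let $k_1<k_2<\cdots$ list the numbers $hp^iq^j$ with $h\in\mathcal H$ and $i,j\ge0$. Define
\[
\Gamma_n=\{k_1,\ldots,k_n\},
\qquad
M_*=\sqrt{\frac{2\log p\log q}{d}} .
\]
For $z\ge0$, the number of pairs with $i\log p+j\log q\le z$ lies between $z^2/(2\log p\log q)$ and $(z+\log pq)^2/(2\log p\log q)$. Hence
\begin{equation}\label{eq:count}
\log k_n=M_*\sqrt n+O(1).
\end{equation}
In this subsection $\Lambda=\Gamma_n$, and sums are evaluated at the untruncated variable $U$.

For a continuous function $f:\mathbb R/\mathbb Z\to\mathbb R$ of mean zero, let
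\[
\beta(f)=\max_\mu\frac1d\sum_{h\in\mathcal H}\int f(hx)\,d\mu(x),
\]
where $\mu$ ranges over the probability measures invariant under both $x\mapsto px$ and $x\mapsto qx$. Lebesgue measure shows that $\beta(f)\ge0$. For $f(x)=\cos2\pi x$, the point mass at zero gives $\beta(f)=1$.

\begin{theorem}[Large deviations]\label{thm:ld}
Let $s>0$ be fixed.
\begin{itemize}
\item[(i)] Let $f$ be as above. If $s<\beta(f)$, then
\[
\lim_{n\to\infty}\frac1{\sqrt n}\log\P\Big(\sum_{k\in\Gamma_n}f(kU)\ge sn\Big)=-M_*\sqrt{\frac s{\beta(f)}} .
\]
If $s>\beta(f)$, the event is empty for large $n$.
\item[(ii)] Uniformly over arrays with $|\theta_k|\le1$,
\[
\P\{S_\theta(U)\ge sn\}\le\exp\{-(M_*+o(1))\sqrt{sn}\}.
\]
\end{itemize}
\end{theorem}

Together with \eqref{eq:count}, part (i) gives \eqref{eq:headline}. The jointly invariant measures enter only through the number $\beta(f)$, and no classification of them is needed. Part (ii) shows that no choice of phases has a heavier tail, on this scale, than the cosine sum. The next theorem covers smaller deviations.

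\begin{theorem}[The Gaussian range and beyond]\label{thm:md}
Let $|\theta_k|\le1$.
\begin{itemize}
\item[(i)] Suppose that $\sigma_\theta^2\to\sigma^2$. Then $S_\theta(U)/\sqrt n\xrightarrow{d}\mathcal N(0,\sigma^2)$. If $x/\sqrt n\to\infty$ and $x=o\{n^{2/3}(\log n)^{-1/3}\}$, then
\[
\frac n{x^2}\log\P\{S_\theta(U)\ge x\}\to-\frac1{2\sigma^2},
\]
where the limit is $-\infty$ if $\sigma=0$.
\item[(ii)] For each $\delta>0$ there is $c>0$ such that, for large $n$ and uniformly in $\theta$,
\[
\P\{S_\theta(U)\ge x\}\le e^{-c\sqrt x},\qquad x\ge n^{2/3+\delta}.
\]
\item[(iii)] There is $c>0$ such that, for large $n$,
\[
\P\{S_1(U)\ge x\}\ge\frac cn\,e^{-M_*\sqrt x},\qquad 1\le x\le n/2 .
\]
\end{itemize}
\end{theorem}

By (iii), the Gaussian rate in (i) fails for the cosine sum once $x/n^{2/3}\to\infty$, $x\le n/2$. The same crossover occurs for sums of independent variables with tails $e^{-c\sqrt x}$, where it is caused by one large summand \citep{nagaev}. Here the summands are bounded, and an aligned triangle of harmonics takes the place of the large summand. For the test, the crossover limits the range in which very small chi-square $p$-values are correct on the logarithmic scale.

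\begin{corollary}[Small $p$-values]\label{cor:p}
Use the design $\Gamma_n$ with one group, where $n\to\infty$ and $k_n<N$. Then
\[
\log\P(T\ge y)=
\begin{cases}
-(1+o(1))\,y/2,&\text{if } y\to\infty,\ y=o\{n^{1/3}(\log n)^{-2/3}\},\\
o(y),&\text{if } y/n^{1/3}\to\infty,\ y\le n/4,\\
-(M_*+o(1))\sqrt{sn},&\text{if } y=2s^2n\text{ with fixed }0<s<1 .
\end{cases}
\]
\end{corollary}

\subsection{The Threshold under Local Tilts}

Under a tilt of size $M$, a deviation $sn$ gains a weight $e^{Ms\sqrt n}$ and costs a factor $e^{-M_*\sqrt{sn}}$. Because $s\le\sqrt s$, the first deviation to become profitable as $M$ increases is the extreme one, $s=1$. This is the deviation used in Theorem~\ref{thm:ceiling}.

\begin{theorem}[Exact threshold]\label{thm:threshold}
Let $n\to\infty$ with $k_n<N$. The design $\Gamma_n$, with any grouping as above, is $M$-regular if and only if $M<M_*$. If $M>M_*$ and $\theta_k=M$ for all $k$, then
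\[
\frac1{\sqrt n}\log\E e^{Y_\theta}\to M-M_*,
\qquad
\frac T{2n}\to1\quad\text{in $P_\theta$-probability}.
\]
\end{theorem}

The transition is abrupt. Below $M_*$ the statistic is of order one, and above $M_*$ it is asymptotic to its largest possible value $2n$. If $\Gamma_n$ contains every $k_l<N$, then $M_*\sqrt n=\log N+O(1)$, so the threshold coincides with the universal ceiling. Varying the generators gives \eqref{eq:answer}.

\begin{corollary}[Optimal number of harmonics]\label{cor:size}
Fix $b$, and let $n=n(m)\to\infty$.
\begin{itemize}
\item[(i)] An $M$-regular design of size $n$ exists if $\limsup M\sqrt n/(m\log b)<1$. None exists if $M\sqrt n\ge m\log b$ for infinitely many $m$.
\item[(ii)] A design of size $n$ that is $M$-regular for every $M$ exists if and only if $n=o(m^2)$.
\end{itemize}
\end{corollary}

The constant tilt $\theta_k=M$ has noncentrality $\lambda=M^2/2$ and amplitude $M/\sqrt n$ per harmonic. Among $M$-regular designs, the smallest such amplitude is therefore $(2\lambda+o(1))/(m\log b)$, compared with order $m^{-1/2}$ for the original design. This comparison concerns signals spread over the frequencies of the design in use. It does not assert a gain in power against a signal confined to the original $(b-1)m$ frequencies.

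\section{Examples}

\subsection{Decimal Observations}

Take $b=10$ and use all frequencies $hp^iq^j<10^m$. Three choices give the following constants.
\begin{center}
\begin{tabular}{cccc}
$(p,q)$&$\mathcal H$&$M_*$&$\lim n/m^2$\\[2pt]
$(2,5)$&$\{1\}$&$1.494$&$2.38$\\
$(2,3)$&$\{1\}$&$1.234$&$3.48$\\
$(2,5)$&$\{1,3,7,9\}$&$0.747$&$9.51$
\end{tabular}
\end{center}
The last design contains all $9m$ frequencies $j10^{t-1}$ of the original test. It is obtained from them by letting the exponents of $2$ and $5$ vary separately. In each row, no design of the same size is regular at any $M\ge M_*$.

\subsection{Negative Deviations}

Take $(p,q)=(2,3)$, $\mathcal H=\{1\}$ and $f(x)=-\cos2\pi x$. The uniform measure on $\{1/5,\ldots,4/5\}$ is jointly invariant and gives $\beta(f)\ge1/4$. The inequality $\cos z+\cos2z\ge-9/8$ and invariance under doubling give $\beta(f)\le9/16$. By Theorem~\ref{thm:ld}, for $0<s<1/4$ the cosine average in \eqref{eq:headline} falls below $-s$ with probability $N^{-c\sqrt s+o(1)}$, where $c=\beta(f)^{-1/2}\in[4/3,2]$. The two tails thus have the same shape but different constants.

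\section{Conclusion}

For the local theory of equal-weight harmonic tests, $m$ digits can do the work of order $m^2$ observations and no more. Two-base frequencies reach this limit with the best constant. They do so because their large deviation rate is concave, so that the Gaussian approximation to the likelihood ratio survives until the origin takes over.

Two ranges of the null tail are not settled here. The end of the Gaussian range is located only up to a factor $(\log n)^{1/3}$. For $n^{2/3+\delta}\le x=o(n)$, the quantity $-\log\P\{S_1(U)\ge x\}$ is shown to be of order $\sqrt x$, but the natural constant $M_*$ is proved in one direction only. The limit law of $T$ at $M=M_*$ is also open.

\section*{Proofs}

Constants $c$ and $C$ may depend on $p,q,\mathcal H$ and on other parameters declared fixed. They never depend on $m$, $n$ or the coefficient array. Inequalities are asserted for all sufficiently large $n$ or $K$.

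\subsection*{Proof of Theorem \ref{thm:ceiling}}

The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
|S_1(U_m)|\le\sum_gn_g|\bar Z_g|\le\sqrt{nT/2}.
\end{equation}
Hence $Y_\theta\le M\sqrt{T/2}$, and $P_\theta(T\le y)\le e^{M\sqrt{y/2}}/\E e^{Y_\theta}$ for $y>0$. For every $E\subset\mathcal G_m$, it follows that
\begin{equation}\label{eq:compare}
P_\theta(E)\ge e^{-M\sqrt{y/2}}\;\E[e^{Y_\theta};U_m\in E]\;P_\theta(T\le y).
\end{equation}
Take $E=\{0\}$. On this set $T=2n$, and the expectation in \eqref{eq:compare} equals $e^{M\sqrt n-\log N}$. If $T$ were tight, some fixed $y$ would satisfy $P_\theta(T\le y)\ge1/2$. Then $P_\theta(T=2n)$ would be bounded away from zero, which contradicts tightness. If $M\sqrt n-\log N\to\infty$, then \eqref{eq:compare} and $P_\theta(E)\le1$ force $P_\theta(T\le y)\to0$ for each $y$. \qed

\subsection*{Preliminaries on Two-Base Frequencies}

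When working with $\Gamma_n$, put $K=1+\lfloor\log_2k_n\rfloor$. Then $K\asymp\sqrt n$, and every element of $\Gamma_n$ is uniquely of the form $hp^iq^j$ with $0\le i,j<K$. In particular $n\le dK^2$. Summing a geometric series for each pair $(h,j)$ gives
\begin{equation}\label{eq:sumk}
\sum_{k\in\Gamma_n}k\le2dKk_n\le C\sqrt n\,k_n .
\end{equation}
Terms with a common $i$ form a \emph{column}, and terms with a common $j$ form a \emph{row}.

Let $\mathcal A_i=\sigma(p^iU\bmod1)$ and $\mathcal B_j=\sigma(q^jU\bmod1)$. Both families decrease. Conditioning on $\mathcal A_i$ averages over translations by multiples of $p^{-i}$, so
\begin{equation}\label{eq:cond}
\E[e(kU)\mid\mathcal A_i]=
\begin{cases}e(kU),&\text{if $p^i$ divides $k$},\\0,&\text{otherwise}.\end{cases}
\end{equation}
The same holds for $\mathcal B_j$ and $q^j$.

\begin{lemma}[Divisibility]\label{lem:div}
There are constants $C_0,C_1\ge1$ for which the following statements hold, also with $p$ and $q$ interchanged.
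\begin{itemize}
\item[(a)] If $h\ne0$ and $l,t\ge1$ are integers and $p^t$ divides $h(q^l-1)$, then $p^t\le C_0|h|l$.
\item[(b)] Let $K\ge2$, $t=\lceil C_1\log K\rceil$, $h,h'\in\mathcal H$ and $0\le j,j'<K$. Then $p^t$ divides $hq^j\pm h'q^{j'}$ only if this number is zero.
\end{itemize}
\end{lemma}

\begin{proof}
Let $Q>1$ be a power of $q$ with $Q\equiv1\pmod{p^2}$. For each prime $\ell$ dividing $p$, lifting the exponent gives $\ord_\ell(Q^l-1)=\ord_\ell\{(Q-1)l\}$, where $\ord_\ell$ is the $\ell$-adic valuation. Since $q^l-1$ divides $Q^l-1$, the hypothesis of (a) implies that $p^t$ divides $h(Q-1)l$. This proves (a).

For (b) we use the following special case of the bounds for $\ell$-adic linear forms in logarithms \citep{yu}. Given a prime $\ell$ and nonzero rationals $\alpha_1,\alpha_2$, there is $C$ such that
\[
\ord_\ell(\alpha_1\alpha_2^l-1)\le C\log(2+|l|)
\]
for all integers $l$ with $\alpha_1\alpha_2^l\ne1$. Apply it with a prime $\ell$ dividing $p$, with $\alpha_1=\mp h/h'$, $\alpha_2=q$ and $l=j-j'$. There are finitely many choices of $\alpha_1$, and $h'q^{j'}$ is coprime to $\ell$, so (b) follows.
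\end{proof}

Only the elementary part (a) is needed for Theorem~\ref{thm:ld}.

\subsection*{Proof of Theorem \ref{thm:ld}}

\begin{lemma}[Square-root bound]\label{lem:sqrt}
Fix an integer $D\ge1$ and numbers $B\ge1$, $\gamma>0$. For $0\le i,j<K$, let $f_{ij}$ be real trigonometric polynomials of mean zero and degree at most $D$, with $-B\le f_{ij}\le1$. As $K\to\infty$, uniformly in these polynomials and in $x\ge\gamma K^2$,
\[
\P\Big(\sum_{i,j}f_{ij}(p^iq^jU)\ge x\Big)\le\exp\big\{-(1+o(1))\sqrt{2x\log p\log q}\big\}.
\]
\end{lemma}

\begin{proof}
Write $X_{ij}=f_{ij}(p^iq^jU)$. Let $t_p$ and $t_q$ be the least integers with $p^{t_p}\ge C_0DK$ and $q^{t_q}\ge C_0DK$. Thus $t_p\sim\log K/\log p$ and $t_q\sim\log K/\log q$.

\emph{Conditional second moments.}
Fix $i$ and $1\le|h|\le D$. By \eqref{eq:cond} and Lemma~\ref{lem:div}(a), the variables $e(hp^iq^jU)$, $0\le j<K$, are conditionally orthonormal given $\mathcal A_{i+t_p}$. The Fourier coefficients of $f_{ij}$ are at most $B$ in modulus. Minkowski's inequality over $h$, and the same argument for rows, give
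\begin{equation}\label{eq:second}
\E\Big[\Big(\sum_{j\in J}X_{ij}\Big)^2\Bigm|\mathcal A_{i+t_p}\Big]\le4D^2B^2K,
\qquad
\E\Big[\Big(\sum_{i\in I}X_{ij}\Big)^2\Bigm|\mathcal B_{j+t_q}\Big]\le4D^2B^2K
\end{equation}
for all deterministic sets $I,J\subset\{0,\ldots,K-1\}$.

Split the array according to the residues of $i$ modulo $t_p$ and $j$ modulo $t_q$. If the total is at least $x$, one of the $t_pt_q$ subarrays has sum at least $x/(t_pt_q)$. Fix a subarray, with column set $\mathcal I$ and row set $\mathcal J$. Both sets have $O(K/\log K)$ elements. Put $y=K/(\log K)^2$.

\emph{Reduction to a Young diagram.}
For $j\in\mathcal J$, let $E_j$ be the event $|\sum_{i\in\mathcal I}X_{ij}|>y$. Let $j_1<\cdots<j_r$ be the rows for which it occurs. For $i\in\mathcal I$, let $L_i$ be the largest $a\in\{1,\ldots,r\}$ such that
\[
\Big|\sum_{v=a}^rX_{i,j_v}\Big|>y,
\]
and put $L_i=0$ if there is none. Since $X_{ij}\le1$, we have $\sum_{v=1}^rX_{i,j_v}\le L_i+y$. Each remaining row contributes at most $y$. Therefore
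\[
\sum_{i\in\mathcal I}\sum_{j\in\mathcal J}X_{ij}
\le\sum_{i\in\mathcal I}L_i+(|\mathcal I|+|\mathcal J|)y
=\sum_{i\in\mathcal I}L_i+O\Big(\frac{K^2}{\log^3K}\Big).
\]
Let $c_a=\#\{i:L_i\ge a\}$. Let $\kappa$ be the maximum of $a-1+c_a$ over those $a\ge1$ with $c_a\ge1$, or zero if there are none. Then $c_a\le(\kappa-a+1)_+$, so
\[
\sum_iL_i=\sum_{a\ge1}c_a\le\frac{\kappa(\kappa+1)}2 .
\]
Consequently, a subarray sum of at least $x/(t_pt_q)$ forces $\kappa\ge\kappa_0$, for a deterministic number
\[
\kappa_0=(1+o(1))\sqrt{\frac{2x}{t_pt_q}}=(1+o(1))\frac{\sqrt{2x\log p\log q}}{\log K}.
\]

\emph{The probability of a large diagram.}
Now fix deterministic sets $J=\{j_1<\cdots<j_r\}\subset\mathcal J$ and $I\subset\mathcal I$, and an index $1\le a\le r$. Define
\[
F_i=\Big\{\max_{a\le a'\le r}\Big|\sum_{v=a'}^rX_{i,j_v}\Big|>y\Big\}.
\]
If $\kappa\ge\kappa_0$, then the event
\begin{equation}\label{eq:witness}
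E_{j_1}\cap\cdots\cap E_{j_{a-1}}\cap\bigcap_{i\in I}F_i
\end{equation}
occurs for some triple $(J,I,a)$ with $a-1+|I|\ge\kappa_0$.

Every sum in the definition of $F_i$ is within $y/2$ of one for which $a'-a$ is a multiple of $\lfloor y/(2B)\rfloor$. There are $O(\log^2K)$ sums of the latter kind. Chebyshev's inequality and \eqref{eq:second} thus give
\[
\P(E_j\mid\mathcal B_{j+t_q})\le\eta,
\qquad
\P(F_i\mid\mathcal A_{i+t_p})\le\eta,
\qquad
\eta=\frac{C\log^6K}K .
\]
Moreover, $E_j\in\mathcal B_j$ and $F_i\in\mathcal A_i\cap\mathcal B_{j_a}$. Distinct rows of the subarray are at least $t_q$ apart. Hence, if $a>1$, all events in \eqref{eq:witness} other than $E_{j_1}$ belong to $\mathcal B_{j_1+t_q}$, and conditioning removes $E_{j_1}$ with a factor $\eta$. Remove $E_{j_2},\ldots,E_{j_{a-1}}$ in turn. Then remove the events $F_i$ in increasing order of $i$, conditioning on $\mathcal A_{i+t_p}$. This shows that \eqref{eq:witness} has probability at most $\eta^{a-1+|I|}\le\eta^{\kappa_0}$.

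Each subarray has at most $K2^{|\mathcal I|+|\mathcal J|}$ triples, so the total over all subarrays is $e^{O(K/\log K)}$. Since $\log\eta\sim-\log K$ and $\sqrt x\ge\sqrt\gamma K$, a union bound proves the lemma.
\end{proof}

\emph{Upper bounds.}
For (ii), put $\theta_k=0$ outside $\Gamma_n$. Apply Lemma~\ref{lem:sqrt} with $x=sn/d$ and
\[
f_{ij}(u)=\frac1d\sum_{h\in\mathcal H}\Re\{\overline{\theta_{hp^iq^j}}\,e(hu)\}.
\]

For (i), write $\beta=\beta(f)$, $F(u)=d^{-1}\sum_hf(hu)$ and $\Delta=\{(i,j):p^iq^j\le k_n\}$. The count leading to \eqref{eq:count} gives $d|\Delta|=n+O(\sqrt n)$. Hence, uniformly in $u$,
\begin{equation}\label{eq:fold}
\sum_{k\in\Gamma_n}f(ku)=d\sum_{(i,j)\in\Delta}F(p^iq^ju)+O(\sqrt n).
\end{equation}
Let $F_w(u)=w^{-2}\sum_{0\le i,j<w}F(p^iq^ju)$. For any points $u_w$, every weak limit of the measures $w^{-2}\sum_{0\le i,j<w}\delta_{p^iq^ju_w}$ is jointly invariant. Thus $\limsup_w\max F_w\le\beta$.

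Given $0<\varepsilon<s/2$, fix $w$ with $F_w\le\beta+\varepsilon$. A bounded translation of $\Delta$ changes $O(\sqrt n)$ of its points, so \eqref{eq:fold} remains true with $F_w$ in place of $F$. As $\varepsilon$ is arbitrary, this proves the assertion for $s>\beta$.

Next choose a real trigonometric polynomial $\psi$ of mean zero with $\|\psi-F_w\|_\infty\le\varepsilon$. The event in (i) implies $\sum_\Delta\psi(p^iq^jU)\ge(s-2\varepsilon)n/d$. Apply Lemma~\ref{lem:sqrt} with $f_{ij}=\psi/(\beta+2\varepsilon)$ on $\Delta$ and $f_{ij}=0$ elsewhere. The probability is at most
\[
\exp\Big\{-(M_*+o(1))\sqrt{n(s-2\varepsilon)/(\beta+2\varepsilon)}\Big\}.
\]
Letting $\varepsilon\downarrow0$ gives the upper bound.

\emph{Lower bound.}
For $l\le n$, let $\Phi_l(u)=\sum_{|k|<k_l}(1-|k|/k_l)e(ku)$ be the Fej\'er kernel. It is a probability density bounded by $k_l$. Let $\psi$ be a fixed trigonometric polynomial of mean zero. Then $\int\psi(ku)\Phi_l(u-u_0)\,du$ vanishes for $k>k_l$, and equals $\psi(ku_0)+O(k/k_l)$ for $k\le k_l$. By \eqref{eq:sumk},
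\begin{equation}\label{eq:fejer}
\int_0^1\sum_{k\in\Gamma_n}\psi(ku)\,\Phi_l(u-u_0)\,du=\sum_{k\in\Gamma_l}\psi(ku_0)+O(\sqrt l),
\end{equation}
uniformly in $u_0$.

Fix $\rho\in(s/\beta,1)$ and let $l=\lfloor\rho n\rfloor$. Integrating \eqref{eq:fold} for $\Gamma_l$ against a maximizing measure yields a point $u_0$ with $\sum_{k\in\Gamma_l}f(ku_0)\ge\beta l-O(\sqrt l)$. Put $\varepsilon=(\beta\rho-s)/4$ and choose a real $\psi$ with $\|\psi-f\|_\infty\le\varepsilon$. By \eqref{eq:fejer}, the sum $\sum_{k\in\Gamma_n}f(ku)$ has mean at least $(s+\varepsilon)n$ under the density $\Phi_l(u-u_0)$. It is bounded by $n\|f\|_\infty$, so it is at least $sn$ with probability at least $\varepsilon/\|f\|_\infty$ under that density. The Lebesgue probability is therefore at least
\[
\frac{\varepsilon}{\|f\|_\infty k_l}=\exp\{-M_*\sqrt{\rho n}+O(1)\}.
\]
Letting $\rho\downarrow s/\beta$ completes the proof. \qed

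\subsection*{Proof of Theorem \ref{thm:md}}

From now on $t=\lceil C_1\log K\rceil$, as in Lemma~\ref{lem:div}(b). The first lemma is a standard exponential bound, combined with the splitting into residue classes used by \citet{hoeffding}.

\begin{lemma}[Exponential bound at lag $t$]\label{lem:lag}
Let $(\mathcal F_i)$ be decreasing $\sigma$-fields, and let $\xi_i$ be $\mathcal F_i$-measurable for $0\le i<K$. Suppose that $|\xi_i|\le A$, $\E[\xi_i\mid\mathcal F_{i+t}]=0$ and $\E[\xi_i^2\mid\mathcal F_{i+t}]\le v_i$, for constants with $\sum v_i\le V$. Then, for real $\tau$,
\begin{equation}\label{eq:mgf}
\log\E\exp\Big(\tau\sum_i\xi_i\Big)\le\tfrac12t\tau^2Ve^{t|\tau|A}.
\end{equation}
For each $\delta>0$ there is $c_\delta>0$ such that, for large $K$ and all $y>0$,
\begin{equation}\label{eq:tail}
\P\Big(\sum_i\xi_i\ge y\Big)\le\exp\Big(-\frac{c_\delta y}A+\frac{K^\delta V}{A^2}\Big).
\end{equation}
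\end{lemma}

\begin{proof}
Since $e^z\le1+z+z^2e^{|z|}/2$, we have
\[
\E[e^{t\tau\xi_i}\mid\mathcal F_{i+t}]\le\exp\big(\tfrac12t^2\tau^2v_ie^{t|\tau|A}\big).
\]
Successive conditioning multiplies these bounds along each residue class modulo $t$. H\"older's inequality over the $t$ classes gives \eqref{eq:mgf}. For \eqref{eq:tail}, apply Markov's inequality with $\tau=c_\delta/A$ and $c_\delta=\min\{1,\delta/(2C_1)\}$.
\end{proof}

\begin{lemma}[Removal of large columns]\label{lem:trunc}
Let $|\theta_k|\le1$, $S=S_\theta(U)$ and $v=n\sigma_\theta^2$. There is a constant $C_2\ge1$ such that, for each $r\in[K^{5/9},K]$, some random variable $\widetilde S$ on an enlarged probability space has the following properties, with $A=C_2r$.
\begin{itemize}
\item[(a)] $\P(|S-\widetilde S|>2C_2r^2/\log K)\le e^{-r}$ and $\P(S\ne\widetilde S)\le e^{-cr^2/K}$.
\item[(b)] For fixed $\delta>0$ and all $y>0$, $\P(\widetilde S\ge y)\le\exp(-c_\delta y/A+K^\delta n/A^2)$.
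\item[(c)] If $\tau^2r^2\log K\to0$, then $\log\E e^{\tau\widetilde S}=(1+o(1))\tau^2v/2$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $X_i(u)$ be the contribution of column $i$ to $S_\theta(u)$, and put $v_i=\E X_i(U)^2\le dK$. Then $\sum v_i=v$. By \eqref{eq:cond} and Lemma~\ref{lem:div}(b),
\begin{equation}\label{eq:columns}
\E[X_i\mid\mathcal A_{i+1}]=0,
\qquad
\E[X_i^2\mid\mathcal A_{i+t}]=v_i .
\end{equation}
The analogous identities hold for rows, with any coefficients. Define
\[
X_i^*=\max_{0\le z<p^t}|X_i(U+zp^{-i-t})|,
\]
where $z$ is an integer. Since $X_i$ has period $p^{-i}$, the variable $X_i^*$ is $\mathcal A_{i+t}$-measurable.

Take independent symmetric signs $\epsilon_i$, independent of $U$, and set
\[
\widetilde X_i=X_i\mathbf 1\{X_i^*\le A\}+\epsilon_i\sqrt{v_i}\,\mathbf 1\{X_i^*>A\},
\qquad
\widetilde S=\sum_i\widetilde X_i .
\]
Let $\mathcal F_i$ be generated by $\mathcal A_i$ and the signs with index at least $i$. The indicators are $\mathcal F_{i+t}$-measurable and $v_i\le A^2$, so
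\begin{equation}\label{eq:tilde}
|\widetilde X_i|\le A,
\qquad
\E[\widetilde X_i\mid\mathcal F_{i+1}]=0,
\qquad
\E[\widetilde X_i^2\mid\mathcal F_{i+t}]=v_i .
\end{equation}
Part (b) now follows from \eqref{eq:tail}.

For (a), let $\nu=\lfloor r/\log K\rfloor$. The sum of the $\nu$ largest values $X_i^*$ is the maximum of
\[
W=\sum_{i\in I}\pm X_i(U+z_ip^{-i-t})
\]
over sets $I$ of size $\nu$, signs, and shifts $z_i$. There are at most $(2Kp^t)^\nu\le e^{Cr}$ choices. For a fixed choice, $W$ is again a sum of the form $S_{\theta'}(U)$ with $|\theta'_k|\le1$, supported on $\nu$ columns. Each of its rows is bounded by $d\nu$. By the row version of \eqref{eq:columns}, row $j$ has conditional mean zero and conditional second moment at most $d\nu$ given $\mathcal B_{j+t}$. Applying \eqref{eq:tail} to the rows, with $\delta=1/10$, gives
\[
\P(W\ge A\nu)\le\exp\Big(-\frac{c_{1/10}C_2r}d+\frac{K^{11/10}}\nu\Big).
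\]
The last term in the exponent is at most $r$, because $r^2\ge K^{10/9}$. Fix $C_2$ large enough to absorb the number of choices. Outside an event of probability at most $e^{-r}$, the $\nu$ largest values $X_i^*$ then sum to less than $A\nu$. In that case fewer than $\nu$ of the $X_i^*$ exceed $A$, and $|S-\widetilde S|\le2A\nu$. This is the first bound in (a).

Each shifted column is a sum of $K$ reverse martingale differences for $(\mathcal B_j)$, all bounded by $d$. The Azuma--Hoeffding inequality gives
\[
\P(\max_iX_i^*>A)\le2Kp^t\exp\{-A^2/(2d^2K)\}.
\]
Since $p^t=K^{O(1)}$ and $r^2/K\ge K^{1/9}$, the second bound follows.

For (c), put $Q=\sum_i\widetilde X_i^2$. The variables $\widetilde X_i^2-v_i$ satisfy Lemma~\ref{lem:lag} with bound $A^2$ and $V=A^2v$. As $t\tau^2A^2\to0$, \eqref{eq:mgf} gives, for each fixed real $a$,
\begin{equation}\label{eq:Q}
\log\E e^{a\tau^2Q}\le(a+o(1))\tau^2v .
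\end{equation}
Fix $\alpha>1$, with conjugate exponent $\alpha'$. For small $|z|$,
\[
z-\alpha z^2/2\le\log(1+z)\le z-z^2/(2\alpha).
\]
Also $\tau A\to0$, and \eqref{eq:tilde} gives $\E\prod_i(1+u\widetilde X_i)=1$ for every real $u$. Taking $u=\alpha\tau$ shows that $\E\exp(\alpha\tau\widetilde S-\alpha^3\tau^2Q/2)\le1$. By H\"older's inequality and \eqref{eq:Q},
\[
\E e^{\tau\widetilde S}\le\big(\E e^{\alpha'\alpha^2\tau^2Q/2}\big)^{1/\alpha'}\le\exp\{(\alpha^2+o(1))\tau^2v/2\}.
\]
Taking $u=\tau/\alpha$ gives, in the same way,
\[
1\le\E\exp\Big(\frac{\tau\widetilde S}\alpha-\frac{\tau^2Q}{2\alpha^3}\Big)
\le\big(\E e^{\tau\widetilde S}\big)^{1/\alpha}\exp\{-(\alpha^{-3}+o(1))\tau^2v/2\}.
\]
Letting $\alpha\downarrow1$ proves (c).
\end{proof}

\emph{Part (i).}
For the central limit theorem take $r=K^{2/3}$. Lemma~\ref{lem:trunc}(c), with $\tau=u/\sqrt n$ and fixed $u$, shows that the moment generating function of $\widetilde S/\sqrt n$ converges to $e^{u^2\sigma^2/2}$. By (a), $\P(S\ne\widetilde S)\to0$.

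For the tail statement, take $r=K^{2/3}$ if $x\le K^{10/9}$, and $r=\sqrt x$ otherwise. In the first case $\P(S\ne\widetilde S)\le e^{-cK^{1/3}}$, while $x^2/n=O(K^{2/9})$. In the second case $|S-\widetilde S|\le2C_2x/\log K$ outside an event of probability at most $e^{-\sqrt x}$, while $x^2/n=o(\sqrt x)$. Thus, for every $\varepsilon>0$,
\begin{equation}\label{eq:equiv}
\frac n{x^2}\log\P(|S-\widetilde S|>\varepsilon x)\to-\infty .
\end{equation}
In both cases $(x/n)^2r^2\log K\to0$. In the second case this is the assumption $x^3\log n=o(n^2)$. Hence (c) gives
\[
\frac n{x^2}\log\E\exp(ux\widetilde S/n)\to u^2\sigma^2/2,\qquad u\in\mathbb R .
\]
The G\"artner--Ellis theorem \citep[Theorem~2.3.6]{dembo} yields
\[
\frac n{x^2}\log\P(\widetilde S\ge ax)\to-\frac{a^2}{2\sigma^2},\qquad a>0.
\]
For $\sigma=0$ this is immediate from Markov's inequality. Take $a=1\pm\varepsilon$, use \eqref{eq:equiv}, and let $\varepsilon\downarrow0$.

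\emph{Part (ii).}
We may assume $x\le n$. Put $C_3=\max(d,4C_2/c_\delta)$ and $r=\sqrt{x/C_3}$. Then $cK^{2/3+\delta}\le r\le K$, and hence $K^\delta n/A^2\le r$. Lemma~\ref{lem:trunc}(b) gives $\P(\widetilde S\ge x/2)\le e^{-r}$, and (a) gives $\P(|S-\widetilde S|>x/2)\le e^{-r}$. Therefore $\P(S\ge x)\le2e^{-r}$.

\emph{Part (iii).}
Apply \eqref{eq:fejer} with $\psi(u)=\cos2\pi u$, $u_0=0$ and $l=\lceil x+C\sqrt x\rceil$. For a sufficiently large constant $C$, the mean of $S_1$ under $\Phi_l$ is at least $x+1$, and $l\le n$ for large $n$. Since $S_1\le n$, the event $S_1\ge x$ has probability at least $1/n$ under $\Phi_l$. Its Lebesgue probability is thus at least $1/(nk_l)$. Finally, $\log k_l=M_*\sqrt x+O(1)$ by \eqref{eq:count}. \qed

\subsection*{Proof of Corollary \ref{cor:p}}

Let $W(u)=\sum_{k\in\Gamma_n}e(ku)$, so that $T=2|W(U_m)|^2/n$. By \eqref{eq:sumk} and $k_n<N$,
\begin{equation}\label{eq:grid}
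\sum_{k\in\Gamma_n}|e(kU)-e(kU_m)|\le C\sqrt n .
\end{equation}
In all three cases this is negligible relative to the level $x=\sqrt{ny/2}$. For each $\varepsilon>0$ there is a finite set of unimodular numbers $\zeta$ such that
\[
\Re W\le|W|\le(1+\varepsilon)\max_\zeta\Re(\bar\zeta W).
\]
Each $\Re(\bar\zeta W)$ equals $S_\theta$ with $\theta_k=\zeta$ and $\sigma_\theta^2=1/2$. The three assertions follow from Theorem~\ref{thm:md}(i), Theorem~\ref{thm:md}(iii) and Theorem~\ref{thm:ld}, respectively, on letting $\varepsilon\downarrow0$. \qed

\subsection*{Proof of Theorem \ref{thm:threshold}}

\emph{Exponential moments.}
Fix $0<M'<M_*$. We claim that there are $y_0$ and $n_0$ such that
\begin{equation}\label{eq:uniform}
\P\{S_\theta(U)\ge y\sqrt n\}\le e^{-M'y}
\qquad\text{for }y\ge y_0,\ n\ge n_0,\ \max_k|\theta_k|\le1 .
\end{equation}
Otherwise there is a sequence of violations with $n,y\to\infty$, and necessarily $y\le\sqrt n$. After passing to a subsequence, $\sigma_\theta^2$ converges to a limit that is at most $1/2$, and one of four cases holds.
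\begin{itemize}
\item If $y\le n^{1/7}$, Theorem~\ref{thm:md}(i) bounds the probability by $e^{-y^2/2}$.
\item If $n^{1/7}<y\le n^{1/4}$, the same result at level $n^{1/7}$ bounds it by $\exp(-n^{2/7}/2)$, and $n^{2/7}/y\to\infty$.
\item If $y>n^{1/4}$ and $y/\sqrt n\to0$, Theorem~\ref{thm:md}(ii) bounds it by $\exp\{-cy(\sqrt n/y)^{1/2}\}$.
\item If $y/\sqrt n\to s\in(0,1]$, Theorem~\ref{thm:ld}(ii), applied at levels just below $s$, bounds it by $\exp\{-(M_*+o(1))\sqrt{sn}\}$. Here $\sqrt{sn}\ge s\sqrt n\sim y$.
\end{itemize}
Each case gives a contradiction, so \eqref{eq:uniform} holds. Integrating this bound and using \eqref{eq:grid}, we obtain
\begin{equation}\label{eq:ui}
\limsup_{m\to\infty}\ \sup_{\max_k|\theta_k|\le M}\E e^{Y_\theta}<\infty
\qquad\text{for every }M<M_* .
\end{equation}
Applying \eqref{eq:ui} with a slightly larger $M$ shows that the variables $e^{Y_\theta}$ are uniformly integrable.

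\emph{Regularity for $M<M_*$.}
The remainder $U-U_m$ is independent of $U_m$, and the characters $e(kU_m)$, $k\in\Gamma_n$, are orthonormal. For a bounded array, \eqref{eq:sumk} therefore gives
\[
\E|S_\theta(U)-S_\theta(U_m)|^2\le C\sum_{k\in\Gamma_n}(k/N)^2=O(\sqrt n).
\]
By Theorem~\ref{thm:md}(i) and rescaling, $Y_\theta\xrightarrow{d}\mathcal N(0,\sigma^2)$ for every bounded array with $\sigma_\theta^2\to\sigma^2$. Every subsequence has a further subsequence along which $\sigma_\theta^2$ converges, so it suffices to prove (R1) and (R2) in that case. Uniform integrability gives (R1).

Any fixed linear combination of $Y_\theta$ and the real and imaginary parts of the variables $\sqrt{n_g}\bar Z_g$ equals $Y_{\theta'}$ for a bounded array $\theta'$. Under the hypothesis of (R2), $\sigma_{\theta'}^2$ converges. The Cram\'er--Wold theorem gives a joint Gaussian null limit. Expanding $\sigma_{\theta'}^2$ shows that the $2G$ harmonic coordinates have limiting covariance matrix $I_{2G}/2$. Their limiting covariances with $Y_\theta$ are the real and imaginary parts of $\sqrt{\omega_g}\,\vartheta_g/2$. By (R1), the log-likelihood ratio is $Y_\theta-\sigma^2/2+o(1)$. Le Cam's third lemma \citep[Example~6.7]{vaart} shows that, under $P_\theta$, these covariances become the limiting means and the covariance matrix is unchanged. Squaring and summing gives (R2).

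\emph{Failure for $M\ge M_*$.}
Let $\theta_k=M$ and $E=\{u\in\mathcal G_m:u\le1/k_n\}$. Then $\P(U_m\in E)\ge1/k_n$. On $E$, \eqref{eq:sumk} gives $S_1\ge n-C\sqrt n$, and hence $T\ge n$ by \eqref{eq:cs}. By \eqref{eq:count},
\begin{equation}\label{eq:origin}
\E[e^{Y_\theta};U_m\in E]\ge c\,e^{(M-M_*)\sqrt n}.
\end{equation}
As in the proof of Theorem~\ref{thm:ceiling}, inequality \eqref{eq:compare} now shows that $T$ is not tight.

Finally let $M>M_*$. For $0<s\le1$ and $0<M'<M_*$, \eqref{eq:ui} gives
\[
\E[e^{Y_\theta};S_1(U_m)\le sn]\le Ce^{(M-M')s\sqrt n}.
\]
Take $s=1$ and let $M'\uparrow M_*$. Together with \eqref{eq:origin}, this gives the limit of $n^{-1/2}\log\E e^{Y_\theta}$. For $s<1$, choose $M'$ with $(M-M')s<M-M_*$. Division by \eqref{eq:origin} shows that $P_\theta\{S_1(U_m)\le sn\}\to0$. Since $2S_1(U_m)^2/n\le T\le2n$, it follows that $T/(2n)\to1$. \qed

\subsection*{Proof of Corollary \ref{cor:size}}

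The nonexistence statements follow from Theorem~\ref{thm:ceiling} along a subsequence.

For existence in (i), take $p=2^a$, $q=5$ and any $d$ multipliers coprime to $10$. Then $M_*^2=2(a/d)\log2\log5$, and these values are dense in $(0,\infty)$ as $a$ and $d$ vary. Choose them so that $M<M_*$ and $\limsup M_*\sqrt n/\log N<1$. By \eqref{eq:count}, $k_n<N$ for large $m$, and Theorem~\ref{thm:threshold} applies.

For existence in (ii), let $n=o(m^2)$. Part (i) provides an $M$-regular design of size $n$ for each integer $M$. Since (R1) holds for every sequence of arrays, there are increasing integers $m_M$ such that this design satisfies
\[
\sup_{\max_k|\theta_k|\le M}\big|\log\E e^{Y_\theta}-\sigma_\theta^2/2\big|\le1/M,
\qquad m\ge m_M .
\]
Use its frequency set for $m_M\le m<m_{M+1}$. The combined design satisfies (R1) for all bounded arrays. Applied to real multiples of an array, (R1) gives convergence of moment generating functions, and hence the central limit theorem for $Y_\theta$ whenever $\sigma_\theta^2$ converges. These are the only two facts used to derive (R2) in the preceding proof. \qed

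\end{document}
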